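# Boosting PAC Stability in Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

PAC stabilizing a hedonic game to error $\varepsilon$ takes on the order of $1/\varepsilon$ sampled coalitions. We ask whether a designer can do better by putting partitions in place and observing only the coalitions that deviate. We prove a boosting theorem for every class of games with the rural hospitals property, and for a more general family of classes. Up to polynomial factors, $\exp(O(\sqrt{\log n\,\log(1/\varepsilon)}))$ deviations suffice, even when preferences cannot be learned. Under the uniform distribution, the exact core is reached after $2^{O(\sqrt{n\log n})}$ deviations. We prove that the dependence on $\varepsilon$ is optimal, and for common ranking games we determine the constant in the exponent. PAC stabilizability alone does not permit boosting: games on a star require $\Omega(\varepsilon^{-1/2})$ deviations.

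## 1 Introduction

In a hedonic game, players have preferences over the coalitions they may join, and a designer looks for a partition that no coalition wants to leave. Sliwinski and Zick [17] showed that she can sometimes succeed without knowing the preferences, and even without being able to learn them. From sampled coalitions she computes a *PAC stable* partition, one that a fresh sample blocks with probability less than $\varepsilon$.

This guarantee is far from core stability. A partition computed from $m$ samples is only promised to survive about $m$ further ones, and ruling out every blocking coalition takes exponentially many samples. A designer who maintains a partition over time also has different data. She hears from the coalitions that object to her partition, and she can change it in response. We study the following problem:

> *How many deviations must a designer observe before deviations become very rare, or stop altogether?*

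### 1.1 Our Contributions

Our main result, Theorem 4.3, boosts PAC stability using only observed deviations. It applies to games that we call *reconcilable*, and places no limit on coalition sizes or on the distribution. Every game with the rural hospitals property is reconcilable. Examples are common ranking games and two-sided markets with exponentially many contracts.

The resulting rate lies strictly between polylogarithmic and polynomial in $1/\varepsilon$. Theorem 4.7 shows that this is the true rate. For common ranking games, the optimal number of rounds is
$$\exp\Big((1+o(1))\sqrt{2\ln n\,\ln(1/\varepsilon)}\Big)$$
whenever $\ln(1/\varepsilon)$ is both $\omega(\ln n)$ and $n^{o(1)}$. Theorem 4.8 shows that a hypothesis beyond PAC stabilizability is needed.

| Hedonic games | I.i.d. samples | Rounds of deviations |
|---|---|---|
| Common ranking | $n^{k\pm O(1)}$ | $n^{\sqrt{2k}\pm O(1)}$ |
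| Rural hospitals property | $n^{k\pm O(1)}$ | $n^{\Theta(\sqrt k)}$ |
| Games on a star | $n^{k\pm O(1)}$ | $\Omega(n^{k/2})$ |

Table 1: The worst-case cost of error $\varepsilon=n^{-k}$, for fixed $k\ge1$ and large $n$. The constants in the exponents do not depend on $k$.

### 1.2 Related Work

Igarashi et al. [14] PAC stabilize all hedonic games on forests. Jha and Zick [15] show that a partition blocked by none of $O((n\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ samples is PAC stable with confidence $1-\delta$. Fioravanti et al. [10, 11] study further classes and restricted distributions. They obtain very small errors for simple fractional and anonymous games by learning the relevant valuations exactly.

Bei et al. [6] and Emamjomeh-Zadeh et al. [8] find stable matchings from reported blocking pairs. In their setting there are only polynomially many possible blockers. Angluin and Dohrn [4] learn any finite concept class from logarithmically many random counterexamples. Our lower bounds show that stabilization behaves differently.

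Our algorithm has the recursive shape of Schapire's boosting procedure [16] and, more closely, of Clarkson's recursive algorithm for linear programming [7]. Proposition 4.6 uses Clarkson's counting argument. That argument does not suffice when stable outcomes are not unique, so we add a way of steering the recursion with reservation utilities. Combining truncated preferences with the rural hospitals theorem is a standard device in strategyproofness proofs [13], and Definition 4.1 is modeled on near-unanimity operations [5]. Counters are familiar from lower bounds for matching dynamics [1]. The square root in Theorem 4.8 arises as in Aldous's analysis of local search [3].

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the players, with $n\ge2$. Player $i$ assigns a value $v_i(S)\in\mathbb R$ to each coalition $S\ni i$. For a partition $\pi$, let $u_i(\pi)$ be the value that $i$ assigns to her part. Inequalities between vectors are coordinatewise.

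We allow a coalition to carry *terms*, such as a salary, so that several coalitions may have the same members. There are at most $2^b$ coalitions, including the plain singletons $\{i\}$, whose values are known. We take $b$ to be polynomial in $n$. Ordinary hedonic games have $b=n$, and our lower bounds use only ordinary games.

### 2.1 The Core and PAC Stability

A coalition $S$ *blocks* $\pi$ if $v_i(S)>u_i(\pi)$ for all $i\in S$. A member for whom this inequality fails *vetoes* $S$ at $\pi$. The *core* consists of the partitions that no coalition blocks. Given a distribution $\mathcal D$ over coalitions, let
$$\mathrm{err}(\pi)=\Pr_{S\sim\mathcal D}[S\text{ blocks }\pi].$$
A partition is *$\varepsilon$-PAC stable* if $\mathrm{err}(\pi)<\varepsilon$. We assume $\varepsilon,\delta\in(0,\frac12]$.

### 2.2 Families of Coalitions

A coalition $S$ is *viable* if $v_i(S)>v_i(\{i\})$ for all $i\in S$. A *family* always means a set of viable coalitions.

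Given a family $\mathcal F$, an *$\mathcal F$-partition* consists of members of $\mathcal F$ and plain singletons. The players in plain singletons are *alone*. Only viable coalitions can block such a partition. An $\mathcal F$-partition that no member of $\mathcal F$ blocks is *$\mathcal F$-stable*.

A game has the *rural hospitals property* if, for every family $\mathcal F$, an $\mathcal F$-stable partition exists and all $\mathcal F$-stable partitions leave the same players alone. Two classical classes have this property.

- In a *common ranking game* [9], there is one strict order on the viable coalitions with which every player's preferences agree. The $\mathcal F$-stable partition is unique (see Section 4.3).
- In a *two-sided market*, every viable coalition consists of one player from each side together with terms, and preferences over viable coalitions are strict. The property is given by the existence and rural hospitals theorems for matching with contracts [12, 13].

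Both classes allow unrelated values on exponentially many coalitions, so neither is PAC learnable. Both need $\Omega(1/\varepsilon)$ i.i.d. samples to stabilize, since the only viable coalition may be an unknown one of probability $\varepsilon$.

## 3 Stabilizing from Deviations

Coalitions *meet* at the times of a Poisson process of rate one, and each meeting is an independent sample from an unknown distribution $\mathcal D$. A meeting of $S$ is invisible unless $S$ blocks the partition currently in place. In that case it is a *deviation*, and the designer sees $S$, the values $(v_i(S))_{i\in S}$, and the time.

In each *round*, the designer installs a partition $\pi$, learns $u(\pi)$, and sets a finite deadline. The round ends at the first deviation or at the deadline. An algorithm *stabilizes a class in $Q$ rounds* if, for every game in the class and every $\mathcal D$, it uses at most $Q$ rounds and outputs an $\varepsilon$-PAC stable partition with probability at least $1-\delta$.

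Some classes are easy in this protocol, because installing a coalition reveals its value. Additively separable, fractional and $\mathcal W$-games are determined by their pairs and singletons. In a top responsive game, $j\neq i$ belongs to the choice set of $i$ in $R$ exactly when $v_i(R\setminus\{j\})<v_i(R)$, so the top covering algorithm [2] can be run directly. Our concern is with classes in which good coalitions must be discovered.

The difficulty is that the designer cannot reweight $\mathcal D$. A rare blocking coalition stays hidden until she finds a partition that silences the common ones. Once she acts on it, new common ones may appear.

## 4 Boosting and Its Limits

### 4.1 Reconcilable Games

Partitions cannot be combined by a majority vote. The following property is our substitute.

**Definition 4.1.** A game is *$q$-reconcilable* if the following hold for every family $\mathcal F$.

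1. There is an $\mathcal F$-stable partition.
2. Let $\pi_1,\dots,\pi_q$ be $\mathcal F$-partitions such that each member of $\mathcal F$ blocks $\pi_t$ for at most one index $t$. Then some $\mathcal F$-stable partition $\sigma$ satisfies $u_i(\sigma)\ge\min_t u_i(\pi_t)$ for all $i$.

For $r\in\mathbb R^N$, let $\mathcal F^r=\{S\in\mathcal F: v_i(S)\ge r_i\text{ for all }i\in S\}$.

**Proposition 4.2.** *A game with the rural hospitals property is $(n+1)$-reconcilable. Moreover, if some $\mathcal F$-stable partition has $u\ge r$, then every $\mathcal F^r$-stable partition is $\mathcal F$-stable and has $u\ge r$.*

*Proof.* We begin with an observation. Suppose that $\sigma$ is $\mathcal F^r$-stable and leaves alone the same players as some partition $\pi$ with $u(\pi)\ge r$. A player $i$ who is alone in $\sigma$ gets $u_i(\pi)\ge r_i$, and every other player is in a coalition of $\mathcal F^r$. Hence $u(\sigma)\ge r$. Every coalition in $\mathcal F\setminus\mathcal F^r$ is then vetoed, so $\sigma$ is $\mathcal F$-stable.

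An $\mathcal F$-stable partition with $u\ge r$ is also $\mathcal F^r$-stable. The second statement therefore follows from the observation and the rural hospitals property of $\mathcal F^r$.

For the first statement, condition 1 holds by assumption. Take $\pi_1,\dots,\pi_{n+1}$ as in condition 2, let $r_i=\min_tu_i(\pi_t)$, and let $\sigma$ be $\mathcal F^r$-stable. Since $\sigma$ has at most $n$ parts, some $\pi_t$ is blocked by none of them. The viable parts of $\pi_t$ lie in $\mathcal F^r$, so none of them blocks $\sigma$. Thus $\sigma$ and $\pi_t$ are both stable for the family consisting of their viable parts. They leave the same players alone, and the observation applies. □

### 4.2 The Boosting Theorem

**Theorem 4.3.** *Let $\rho=\lceil n(b+\ln\frac6{\varepsilon\delta})\rceil$ and $w=nq\rho+1$. The class of $q$-reconcilable games can be stabilized in*
$$M\cdot\exp\Big(\sqrt{2\ln w\,\ln(1/\varepsilon)}\Big)$$
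*rounds of total duration at most $M/\varepsilon$, where $M$ is polynomial in $n,q,b,\log\frac1\varepsilon$ and $\log\frac1\delta$.*

Thus the process lasts about as long as ordinary PAC sampling, but very few of its meetings are deviations.

*Proof.* Let $d$ be the least positive integer with $w^{d(d+1)/2}\ge1/\varepsilon$. Then $w^{d(d-1)/2}<1/\varepsilon$, which gives
$$d\le w^{d-1}\le1/\varepsilon,\qquad d-1\le\sqrt{2\log_w(1/\varepsilon)}.\tag{1}$$
Set $\varepsilon_k=w^{-k(k+1)/2}$ for $0\le k<d$, and $\varepsilon_d=\varepsilon$. Then $\varepsilon_{k-1}/\varepsilon_k\le w^k$ for $1\le k\le d$. Finally, let
$$A=nb+\ln\frac{6w}{\varepsilon\delta},\qquad\lambda_k=A/\varepsilon_k.$$

The algorithm computes an exactly stable partition for a large sample, almost all of which it never sees.

**Virtual samples.** The procedure $\mathrm{Watch}(k,\pi)$ keeps $\pi$ installed for time $\lambda_k$. This takes one round more than the number of deviations. The procedure has a permanent store for each level $k$. A deviating coalition is added to that store if it blocks none of the partitions of earlier level-$k$ watches, which can be checked from the observed values. The procedure returns all coalitions in the store that block $\pi$.

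For the analysis, draw in advance an independent Poisson process of rate $\mathcal D(S)$ on $[0,\lambda_k]$, for each level $k$ and each viable $S$. Use it for the meetings of $S$ during the first level-$k$ watch whose partition $S$ blocks. Draw all other meetings afresh. The decision to use a process is made before that process is examined, so the meetings have the correct law.

Let $\mathcal P_k$ be the family of coalitions whose level-$k$ process is nonempty. Write $\mathcal P_{\le k}=\mathcal P_1\cup\dots\cup\mathcal P_k$, with $\mathcal P_{\le0}=\emptyset$. The algorithm only uses partitions into viable coalitions and plain singletons. For these, $\mathrm{Watch}(k,\pi)$ returns exactly the members of $\mathcal P_k$ that block $\pi$.

**Algorithm 1** $\mathrm{Solve}(k,\mathcal K,r)$, where the family $\mathcal K$ of known coalitions and the vector $r$ are passed by value

```
 1: if k = 0 then return a K-stable partition π with u(π) ≥ r
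 2: loop                                   (each pass is a phase)
 3:     for t = 1, ..., nq do
 4:         π_t ← Solve(k−1, K, r)
 5:         V ← Watch(k, π_t)
 6:         if V = ∅ then return π_t
 7:         K ← K ∪ V ∪ {viable parts of π_t}
 8:     end for
 9:     choose i ∈ N uniformly at random
10:     r_i ← the q-th largest of u_i(π_1), ..., u_i(π_nq)
11: end loop
```

We run $\mathrm{Solve}(d,\emptyset,(v_i(\{i\}))_{i\in N})$. We abort if some call is about to execute line 4 more than $w$ times, or if the number of rounds is about to exceed $4dAw^{d+1}$.

**Correctness.** Call $(\mathcal K,r)$ *$k$-safe* if every family $\mathcal F$ with $\mathcal K\subseteq\mathcal F\subseteq\mathcal K\cup\mathcal P_{\le k}$ has an $\mathcal F$-stable partition with $u\ge r$. The initial arguments are $d$-safe by condition 1. A $k$-safe pair is also $(k-1)$-safe.

We claim that a level-$k$ call with $k$-safe arguments is well defined, and that any partition it returns is $(\mathcal K\cup\mathcal P_{\le k})$-stable with $u\ge r$. For $k=0$ this is the definition of safety.

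Let $k\ge1$, and let $\mathcal U=\mathcal K\cup\mathcal P_{\le k}$ at the start of the call. We show that $(\mathcal K,r)$ remains $k$-safe throughout. As long as it does, induction shows that $\pi_t$ is $(\mathcal K\cup\mathcal P_{\le k-1})$-stable with $u(\pi_t)\ge r$. Line 7 therefore adds only members of $\mathcal U$ to $\mathcal K$. This preserves both safety and the identity $\mathcal U=\mathcal K\cup\mathcal P_{\le k}$.

If $S\in\mathcal U$ blocks $\pi_t$, then $S\notin\mathcal K\cup\mathcal P_{\le k-1}$, so $S\in\mathcal P_k$. It is returned in line 5, enters $\mathcal K$, and blocks no later partition of this call. Hence
$$\text{each member of }\mathcal U\text{ blocks at most one of the partitions obtained in line 4.}\tag{2}$$

Now consider line 10, and take the $q$ partitions of the phase that are best for $i$. Each of them satisfies the updated vector $r$. For any $\mathcal F$ between $\mathcal K$ and $\mathcal U$, they are $\mathcal F$-partitions by line 7. By (2) and condition 2, some $\mathcal F$-stable partition also satisfies the updated $r$. So safety is preserved. Note also that $r$ never decreases.

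A partition returned in line 6 is blocked by no member of $\mathcal K\cup\mathcal P_{\le k-1}$ and by no member of $\mathcal P_k$. This proves the claim.

**The length of a call.** Say that $S\in\mathcal U$ is *live* if $v_j(S)>r_j$ for all $j\in S$. Only live coalitions can block a partition with $u\ge r$, and a coalition that stops being live never becomes live again.

Fix $S\in\mathcal U$ and a completed phase. By (2), $S$ is vetoed at $nq-1$ or more of the partitions of that phase. Since $nq-1>n(q-1)$, some $j\in S$ vetoes it at least $q$ times. If line 9 chooses $j$, then line 10 makes $r_j\ge v_j(S)$. Thus $S$ is not live after the phase with probability at least $1/n$, whatever happened earlier.

The probability that a call completes $\rho$ phases and still has a live coalition is therefore at most $2^be^{-\rho/n}\le\varepsilon\delta/6$. If no coalition is live, the next iteration returns, and the call uses at most $w$ iterations. By (1), there are at most
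$$\sum_{k=1}^dw^{d-k}\le2/\varepsilon$$
calls at positive levels. The probability of aborting because a call is too long is thus at most $\delta/3$.

**The error.** Fix a partition into viable coalitions and plain singletons, with error at least $\varepsilon_k$. The probability that no member of $\mathcal P_k$ blocks it is at most $e^{-\lambda_k\varepsilon_k}=e^{-A}$. There are at most $2^{nb}$ partitions, and $d\,2^{nb}e^{-A}\le\delta/3$ by (1). So, except with probability $\delta/3$, every partition returned at a level $k\ge1$ has error less than $\varepsilon_k$. In particular, the final output is $\varepsilon$-PAC stable.

**The number of rounds.** On the same event, every partition watched at level $k$ has error at most $\varepsilon_{k-1}$. For $k=1$ this holds because $\varepsilon_0=1$.

Condition on the history at the start of any level-$k$ watch whose partition has error at most $\varepsilon_{k-1}$. The number of deviations is Poisson with mean at most $\mu=Aw^k$. It exceeds $3\mu$ with probability at most $e^{(e-1)\mu-3\mu}\le e^{-A}$. There are at most $2w/\varepsilon$ watches, so this ever happens with probability at most $\delta/3$.

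Otherwise, each of the at most $w^{d-k+1}$ watches at level $k$ takes at most $4Aw^k$ rounds. The total is at most $4dAw^{d+1}$, so the round limit is respected. By (1),
$$4dAw^{d+1}\le4dAw^2\exp\Big(\sqrt{2\ln w\,\ln(1/\varepsilon)}\Big).$$

Level $d$ takes time at most $wA/\varepsilon$. A level $k<d$ takes time at most $Aw^{d+1+k(k-1)/2}\le Aw^{2+d(d-1)/2}\le Aw^2/\varepsilon$. The theorem follows with $M=4dAw^2$. □

Under the rural hospitals property, Proposition 4.2 shows that line 1 may return any $\mathcal K^r$-stable partition. For common ranking games and two-sided markets, the computation is therefore polynomial in the number of rounds.

**Corollary 4.4.** *For every fixed $c>0$, games with the rural hospitals property can be stabilized in $\mathrm{poly}(n,\log\frac1\delta)\cdot\varepsilon^{-c}$ rounds.*

*Proof.* Use $\sqrt{2xy}\le x/c+cy/2$ with $x=\ln w$ and $y=\ln(1/\varepsilon)$. The remaining factor $\varepsilon^{-c/2}$ absorbs the powers of $\log(1/\varepsilon)$. □

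**Corollary 4.5.** *Suppose that every coalition has probability at least $2^{-Cn}$ for a known constant $C$, as under the uniform distribution on an ordinary game. In a game with the rural hospitals property, a core partition can be found in $2^{O(\sqrt{n\log n})}$ rounds, with probability at least $1-2^{-n}$.*

*Proof.* Take $\varepsilon=2^{-Cn}$ and $\delta=2^{-n}$. A partition with error below $\varepsilon$ has no blocking coalition. □

### 4.3 Common Ranking Games

For common ranking games we can identify the constant in the exponent.

**Proposition 4.6.** *For common ranking games, Theorem 4.3 holds with $w=n+1$.*

*Proof.* Given $\mathcal F$, repeatedly select the highest-ranked member that is disjoint from those already selected, and leave the remaining players alone. The resulting partition $\sigma$ is $\mathcal F$-stable, since every unselected member meets a higher-ranked selected one.

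Let $\pi\neq\sigma$ be an $\mathcal F$-partition. The highest-ranked viable coalition that is a part of exactly one of the two partitions blocks the other. It cannot block $\sigma$, so it is a part of $\sigma$ that blocks $\pi$. In particular, $\sigma$ is the only $\mathcal F$-stable partition, and the game is $(n+1)$-reconcilable.

Apply this with $\mathcal F=\mathcal U$ inside a call. Every iteration that does not return produces a partition blocked by a part of $\sigma$. By (2), there are at most $n$ such iterations. The remaining estimates in the proof of Theorem 4.3 hold for any $w\ge2$. □

**Theorem 4.7.** *Let $B=\lfloor n/(36\log_2\frac1\varepsilon)\rfloor$, and suppose that $B\ge2$. Stabilizing common ranking games with $\delta=\frac12$ requires at least*
$$\Big\lfloor n^{-6}\exp\Big(\sqrt{2\ln B\,\ln(1/\varepsilon)}\Big)\Big\rfloor$$
*rounds. This holds even if every coalition in the support of $\mathcal D$ has probability at least $\varepsilon$.*

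*Proof.* Let $d=\lfloor\sqrt{2\log_B(1/\varepsilon)}\rfloor-4$. If $d<1$ the stated bound is zero, so assume $d\ge1$. We construct a game that forces the designer to count to $B^d-1$.

**The counter.** A *state* is a number $y\in\{0,\dots,B^d-1\}$, with base-$B$ digits $y_{d-1},\dots,y_0$. Encode the digit $y_p$ by $y_p$ ones followed by $B-1-y_p$ zeros. Concatenate these blocks, most significant first. This gives a word of length $K=d(B-1)\le B^d$.

Consider the prefix tree of these words. Its edges are labeled 0 or 1, every internal node has an outgoing 0-edge, and states correspond to root-to-leaf paths.

For a 1-edge $e$, let $y(e)$ be the state whose path passes through $e$ and then uses only 0-edges. The map $e\mapsto y(e)$ is injective, so there are at most $B^d$ 1-edges. For each digit $y_p<B-1$, exactly one 1-edge branches off the path of $y$ within block $p$. Its state is obtained by increasing $y_p$ by one and setting all lower digits to zero. No other 1-edges branch off this path.

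**The game.** Let $h=\lceil d\log_2B\rceil$, and give the nodes at each depth distinct names in $\{0,1\}^h$. The players are:

- a *leader* $\ell_s$ and a set $Z_s$ of $2h+2$ *tag players*, for each $1\le s\le K$;
- a set $Y_s=\{s\}\times\{1,\dots,h\}\times\{0,1\}$, for each $0\le s\le K$.

Their number is at most $9Kh\le18d^2B\log_2B\le36B\log_2\frac1\varepsilon\le n$. Any remaining players belong to no viable coalition.

For a node $x$ at depth $s$ with name $(x_1,\dots,x_h)$, let
$$\mathrm{out}(x)=\{(s,a,x_a):1\le a\le h\},\qquad\mathrm{in}(x)=Y_s\setminus\mathrm{out}(x).$$
For nodes at the same depth, $\mathrm{out}(x)$ and $\mathrm{in}(x')$ are disjoint exactly when $x=x'$. An edge $e=(x,x')$ from depth $s-1$ to depth $s$ has the *depth-$s$ coalition*
$$C_e=\{\ell_s\}\cup\mathrm{in}(x)\cup\mathrm{out}(x')\cup\mathrm{tag}(e).$$
The tag of a 0-edge is empty. The tags of 1-edges are independent, uniformly random subsets of $Z_s$.

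All members of a coalition assign it the same value. Singletons have value $0$. The coalitions $C_e$ have distinct positive values, fixed independently of the tags. Smaller depths have higher values, and within a depth, 1-edges have higher values than 0-edges. All other coalitions have value $-1$. This is a common ranking game.

**The distribution.** Give each 0-edge weight $B^{2d}$, and each 1-edge in block $p$ weight $\mu_p=B^{-p(p+1)/2}$. Let $\mathcal D(C_e)$ be proportional to the weight of $e$. The tree has at most $KB^d$ edges, so the total weight is at most $B^{4d}$. Hence
$$\mathcal D(C_e)\ge B^{-d(d-1)/2-4d}\ge B^{-(d+4)^2/2}\ge\varepsilon.$$
An $\varepsilon$-PAC stable partition is therefore blocked by no $C_e$.

**The blind run.** Suppose that an algorithm uses $Q\le B^d/(10d)$ rounds. Call $C_e$ *recognized* if $e$ is a 0-edge or $C_e$ has already deviated. The algorithm *guesses* if it installs or outputs a partition with an unrecognized part $C_e$.

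In the *blind run*, the members of an unrecognized part are treated as having utility $-1$, both in the reported values and in deciding which coalitions block. The real and blind runs can be coupled to agree until the first guess.

A tag player has positive utility only in a part that contains her leader. She can therefore veto $C_e$ only if the leader does, so whether $C_e$ blocks does not depend on its tag. It follows that, in the blind run, the tags of unrecognized coalitions are independent of the history. Each part containing a leader is a candidate for at most one edge. The probability of a guess is thus at most $(Q+1)K\,2^{-2h-2}\le\frac14$.

**The blocking coalitions.** Fix a partition $\pi$ in the blind run. It has at most one recognized part at each depth, because such parts share a leader. Starting at the root, follow the edges whose coalitions are recognized parts of $\pi$.

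(a) *The path stops at an internal node $x$, of depth $s-1$.* Then $\pi$ has no recognized depth-$s$ part. Indeed, such a part would have to leave $x$: this is immediate for $s=1$, and for $s>1$ it follows from disjointness with $\mathrm{out}(x)$. Let $e$ be the 0-edge leaving $x$. Every member of $C_e$ either has nonpositive utility or lies in a part of depth $s+1$. So $C_e$ blocks $\pi$.

(b) *The path reaches the leaf of a state $y$.* An edge leaving a node off the path is vetoed by a member of the path's part at the preceding depth. An edge leaving a node on the path is vetoed by its leader, unless it is a 1-edge and the path takes the 0-edge. In that case it blocks, since none of its members lies in a part of smaller depth. So the blocking edges are exactly the 1-edges that branch off the path.

Consequently, an algorithm that succeeds without guessing must output the path of $B^d-1$, with all of its coalitions recognized.

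**The rate of progress.** Let $\Phi$ be the largest $y(e)$ over recognized 1-edges, or $0$ if there are none. If the whole path of $y$ is recognized, then $y\le\Phi$, as one sees from its last 1-edge. We claim that each round of the blind run increases $\Phi$ by at most $d$ in expectation. If a deviation occurs, it is drawn from the blocking coalitions in proportion to their weights.

In case (a), a 0-edge blocks. A 1-edge therefore deviates with probability at most $B^d/B^{2d}$, and it increases $\Phi$ by at most $B^d$. The expected increase is at most $1$.

In case (b), let $p_1<\dots<p_c$ be the positions of the digits of $y$ that are less than $B-1$. Let $e_1,\dots,e_c$ be the corresponding blocking edges. We have $y(e_1)=y+1$. For $a>1$, all digits strictly between positions $p_{a-1}$ and $p_a$ are maximal, so
$$y(e_a)-y\le B^{p_{a-1}+1}.$$
The probability that $e_a$ deviates is at most
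$$\mu_{p_a}/\mu_{p_{a-1}}\le B^{-(p_{a-1}+1)}.$$
Since $y\le\Phi$, each of the $c\le d$ edges contributes at most $1$ to the expected increase. This proves the claim.

By Markov's inequality, $\Phi$ reaches $B^d-1$ with probability at most $dQ/(B^d-1)\le\frac15$. The algorithm succeeds with probability at most $\frac14+\frac15<\frac12$, and the same bound holds for some fixed choice of tags.

More than $B^d/(10d)$ rounds are therefore needed. The theorem follows from $d>\sqrt{2\log_B(1/\varepsilon)}-5$ and $10dB^5\le n^6$. □

When $\log(1/\varepsilon)=n^{o(1)}$, we have $\ln B=(1-o(1))\ln n$. Proposition 4.6 and Theorem 4.7 then give the sharp rate stated in Section 1.1. When $\log(1/\varepsilon)\le n^{1-\gamma}$ for a fixed $\gamma>0$, the exponents of Theorems 4.3 and 4.7 still agree up to a constant factor. Taking $\varepsilon=2^{-n/72}$ shows that eliminating all deviations can require $2^{\Omega(\sqrt n)}$ rounds.

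### 4.4 Games on a Star

In a *game on a star*, every viable coalition contains a fixed player $c$. These games are efficiently PAC stabilizable [14]. They also satisfy condition 1 of Definition 4.1: form $c$'s favorite member of $\mathcal F$ and leave everyone else alone. The next result shows that condition 2 cannot be dropped.

**Theorem 4.8.** *Let $L=\lfloor1/\varepsilon\rfloor$ and $h=\lfloor(n-4)/2\rfloor$, and suppose that $16\le L\le2^h$. Stabilizing games on a star with $\delta=\frac12$ requires more than $\sqrt L/2$ rounds.*

*Proof.* We use the center $c$, three players $x_0,x_1,x_2$ with subscripts modulo 3, $h$ index players and $h$ tag players. For $1\le t\le L$, the coalition $S_t$ consists of $c$, $x_t$, $x_{t+1}$, the index players that spell $t-1$ in binary, and an independent, uniformly random set of tag players. Set
$$v_{x_t}(S_t)=L+3-t,\qquad v_{x_{t+1}}(S_t)=L+1-t,$$
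and let all other members value $S_t$ at $t$. Singletons have value $0$, and all other coalitions have value $-1$. Let $\mathcal D$ be uniform on $S_1,\dots,S_L$.

A partition containing no $S_t$ is blocked by all of them. Suppose that a partition contains $S_t$.

- If $t'\le t$, then $c$ vetoes $S_{t'}$.
- If $t'\ge t+2$, the two coalitions share some $x_j$. She vetoes $S_{t'}$, because $v_{x_j}(S_{t'})\le L+3-t'\le L+1-t\le v_{x_j}(S_t)$.
- If $t<L$, then $S_{t+1}$ blocks. Player $x_{t+1}$ improves from $L+1-t$ to $L+2-t$, player $x_{t+2}$ improves from a nonpositive utility, and all other members improve from at most $t$ to $t+1$.

An $\varepsilon$-PAC stable partition must therefore contain $S_L$.

Suppose that an algorithm uses $Q\le\sqrt L/2$ rounds, and define guesses and the blind run as before. Blocking does not depend on the tags, and each partition has one part containing $c$. A guess thus has probability at most $(Q+1)2^{-h}\le\frac3{16}$.

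Each deviation in the blind run reveals either a uniformly random $S_t$ or the successor of a coalition already seen. For $S_L$ to be revealed, one of the uniform draws must have index greater than $L-Q$. This has probability at most $Q^2/L\le\frac14$. The algorithm succeeds with probability less than $\frac12$. □

## 5 Conclusions and Future Work

Classes that are equally easy to stabilize from i.i.d. samples can behave very differently once the designer responds to deviations. Under the rural hospitals property, the number of deviations grows more slowly than any power of $1/\varepsilon$. It cannot in general be made polylogarithmic, even when all players agree on one ranking. On a star it remains polynomial. The lower bounds also apply to any adjustment dynamics that chooses its next partition from the observed history, regardless of memory or computing power.

We have shown that reconcilability is sufficient for boosting, but we have not characterized the classes that can be boosted. Games on a path, with terms, are a natural first open case. Our matching lower bound uses common ranking games, so two-sided markets on their own might admit a better rate. For reaching zero error when all positive probabilities are at least $2^{-O(n)}$, a factor of $\sqrt{\log n}$ remains between the exponents of our two bounds.
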